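\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\setlist[enumerate]{label=(\alph*),font=\upshape,itemsep=0pt}
\setlist[itemize]{itemsep=2pt}
\newcommand{\pro}{\mathrm{OPT}_{\mathrm{pro}}}
\newcommand{\pen}{\mathrm{OPT}_{\mathrm{pen}}}

\title{Slack Matters: Tight Approximability of Interventions for\\ $\beta$--$\delta$ Discounting Agents on Task Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
People abandon tasks that they meant to finish, and a designer who wants to prevent this must find an affordable intervention. Akagi and Kurashima showed that, for progress-based tasks with a fixed deadline, optimal interventions for naive $\beta$--$\delta$ agents remain efficiently computable when the usual assumption $\delta=1$ is dropped. We determine how far tractability extends to task graphs, where the agent is paid on completion and the designer minimizes the reward by prohibiting or penalizing moves. Assume $\mathrm{P}\ne\mathrm{NP}$ and fix a rational $\delta\in(0,1)$. For every fixed rational $\beta\in(0,1)$, the best polynomial-time approximation ratio is exactly $1/\beta$ for prohibition and exactly $2-\beta$ for penalties. If $\beta$ is part of the input, prohibition on $n$-vertex graphs cannot be approximated within $\delta^{-(n-n^{\varepsilon})}$, although the ratio $1+\sqrt n$ is achievable when $\delta=1$. The cause is the \emph{slack} between the earliest and latest completion dates, and our upper and lower bounds for prohibition agree up to a factor that tends to $1$ as the slack grows. Both exact thresholds persist in progress-based tasks with integer power costs, provided that moves come from a finite menu and the reward is paid on completion.
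\end{abstract}

\section{Introduction}
A person who works toward a distant reward weighs effort today against benefits later, and repeats this comparison every day. Consider a student who can earn a certificate either by attending a slow course or by passing a hard examination next month. The prospect of an early certificate may be what persuades her to enroll. It may also lead her to drop the course, only to give up when the examination arrives. The school can forbid the examination, charge a fee for it, or make the certificate more valuable. It would like to know the cheapest way to get her to finish.

The standard description of such behavior is $\beta$--$\delta$ discounting \cite{PP,Laibson}, which gives weight $1$ to the present and weight $\beta\delta^t$ to a payoff $t\ge1$ steps ahead. Kleinberg and Oren \cite{KO} placed an agent with these preferences on a directed acyclic task graph. They set $\delta=1$, and the algorithmic literature followed them.

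Akagi and Kurashima \cite{Delta} questioned this convention. For progress-based tasks they proved that behavior and optimal interventions depend strongly on $\delta$. They also proved that $\delta$ causes no computational difficulty there: the closed forms and efficient algorithms known for $\delta=1$ \cite{AMK} extend to all $\delta\in(0,1]$. One may therefore hope that the guarantees known for general task graphs extend as well.

This paper finds the limits of that extension for the two standard interventions on task graphs, prohibition and penalties. The deciding quantity is one that is zero in the model of \cite{Delta}. It is the \emph{slack} $\Delta$, the difference between the latest and earliest dates at which the reward can be collected. We obtain the following results, in which lower bounds assume $\mathrm P\neq\mathrm{NP}$ and a fixed rational $\delta<1$.
\begin{itemize}
\item \emph{Prohibition.} With horizon $T$, the least reward can be approximated within
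\[
\Bigl(\beta+\frac{(1-\beta)\delta^{\Delta}}{1+\beta T}\Bigr)^{-1}.
\]
Our reduction has a gap of at least $1-(\Delta+5)\delta^\Delta$ times this ratio. Consequently the threshold is exactly $1/\beta$ for fixed $\beta$, and it is $\delta^{-(1\pm o(1))n}$ on $n$-vertex graphs when $\beta$ is part of the input.
\item \emph{Penalties.} The least reward can be approximated within $2-\beta$ for every $\delta$ and every slack. For fixed $\beta$, no smaller constant is achievable, even when the slack is a sufficiently large constant.
\item \emph{Progress-based tasks.} Both exact thresholds hold for the states and power costs of \cite{Delta}, with an integer exponent, once moves are limited to a finite menu and the reward is paid on completion. In these tasks, with $\beta$ in the input, prohibition has a $(1+\sqrt T)$-approximation under payment at the deadline. It has no $\delta^{-T^{1-\varepsilon}}$-approximation under payment on completion.
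\end{itemize}
Thus $\delta$ affects which interventions can be computed, in addition to which ones are optimal. The appendices contain the proofs.

\section{Related Work}
Quasi-hyperbolic discounting goes back to Phelps and Pollak \cite{PP} and Laibson \cite{Laibson}. O'Donoghue and Rabin \cite{OR} studied incentives for naive procrastinators. Kleinberg and Oren \cite{KO} asked how to motivate an agent by deleting edges from a task graph, and Tang et al.\ \cite{Tang} proved this problem NP-hard.

The closest results to ours are those of Albers and Kraft, all for $\delta=1$. For prohibition they gave algorithms with ratios $1/\beta$ and $1+\beta n$, hence $1+\sqrt n$, and proved a hardness factor $\Omega(\sqrt n)$ \cite{AKsub}. For penalties they gave a $2$-approximation and a hardness factor $1.08192$ \cite{AKpen}. Fomin and Str{\o}mme \cite{FS} and Belova et al.\ \cite{B24,B26} studied structural and parameterized versions, again with $\delta=1$. We know of no published approximation bounds for these problems with $\delta<1$.

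We use several ideas from this literature. The bottleneck lower bound on the reward, and its combination with a tree of optimal plans, come from \cite{AKpen}. That paper also encodes a truth assignment by the vertices that the agent visits, and it contains the long path of cheap edges on which our ``walls'' are modeled. Placing a \textsc{Subset Sum} instance on a path that is planned but never taken is an idea of \cite{FS}. Our reductions add a second completion date. For prohibition, this confines all useful rewards below the gap to a tiny interval. For penalties, it lets the agent walk along paths that are nearly worthless as plans.

Our question comes from Akagi and Kurashima \cite{Delta}, who point out that the task-graph literature fixes $\delta=1$. Their interventions, goal setting and reward scheduling, differ from ours. Our lower bounds restrict extensions of their approach and do not contradict their theorems.

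\section{Model}
\subsection{Task Graphs}
A \emph{task graph} is a directed acyclic graph on $n$ vertices with a start $s$, a goal $g\neq s$, and edge costs $c\ge0$. Every vertex lies on an $s$--$g$ path. Each edge takes one time step, and a reward $R\ge0$ is paid on arrival at $g$. Throughout, $0<\beta<1$ and $0<\delta\le1$. All input numbers are rational and written in binary.

Let $L$ and $T$ be the smallest and largest numbers of edges on an $s$--$g$ path. We call $T$ the \emph{horizon} and $\Delta\coloneqq T-L$ the \emph{slack}, and we write
\[
\lambda\coloneqq\delta^{\Delta},\qquad q\coloneqq1-\beta .
\]

\subsection{Agent and Interventions}
A \emph{penalty} assigns an extra cost $p(e)\in[0,\infty]$ to each edge. A \emph{prohibition} is a penalty with values in $\{0,\infty\}$, that is, a deletion of edges. Given $p$ and $R$, define
\begin{align}
U(g)&=R, \qquad U(v)=\max_{(v,w)}\bigl\{\delta U(w)-c(v,w)-p(v,w)\bigr\},\label{eq:U}\\
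\pi(v,w)&=\beta\delta\,U(w)-c(v,w)-p(v,w).\label{eq:pi}
\end{align}
The \emph{perceived value} $\pi(v,w)$ is the $\beta$--$\delta$ utility of the best plan that begins with $(v,w)$. A reward $k$ edges away has weight $\beta\delta^k$, as in \cite{Delta}.

The agent is naive. At $v\ne g$, she abandons the task if all outgoing edges have negative perceived value. Otherwise she takes an edge of largest perceived value.

\begin{definition}
An intervention $p$ is \emph{motivating} for $R$ if the agent reaches $g$ however she breaks ties. Let $\pro$ and $\pen$ be the infima of the rewards that admit a motivating prohibition and a motivating penalty, respectively. A \emph{$\rho$-approximation} returns, in polynomial time, a reward at most $\rho$ times the relevant infimum and an intervention that is motivating for it.
\end{definition}

Clearly $\pen\le\pro$. Our proofs also apply if the designer breaks ties.

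\subsection{The Role of Slack}
Without slack, $\delta$ is only a change of units.

\begin{proposition}\label{prop:zero}
Suppose $\Delta=0$. Then all paths from $s$ to a vertex $v$ have the same length $d(v)$. Multiply the cost and penalty of each edge leaving $v$ by $\delta^{d(v)-L}$. For every $R$, the $\beta$--$\delta$ agent behaves in the original graph as the $\beta$--$1$ agent does in the rescaled graph.
\end{proposition}

When $\delta=1$ or $\Delta=0$, the reward affects whether the agent continues but not which edge she prefers. A larger reward then never hurts. With slack and $\delta<1$, it can.

\begin{example}\label{ex}
Let $\beta=\delta=1/2$. An edge $(s,v)$ costs $1$. A fast route from $v$ to $g$ has two edges, of costs $4$ and $48$. A slow route from $v$ to $g$ has six free edges.

For $R=128$, the fast plan gives $U(v)=4$ and $\pi(s,v)=0$, so the agent starts. At $v$ the fast and slow routes have perceived values $0$ and $1$, and she finishes by the slow one.

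For $R=160$, these values are $4$ and $1.25$. She enters the fast route and then abandons it, because $160/4<48$. If the fast route is prohibited she never starts, because $160/2^8<1$. Hence no prohibition is motivating for $R=160$.
\end{example}

\section{Prohibition Optimization}
For $x\ge0$, define
\[
K(x)\coloneqq\Bigl(\beta+\frac{q\lambda}{1+\beta x}\Bigr)^{-1}.
\]
Directly from the definition,
\begin{equation}\label{eq:K}
\max\Bigl\{1,\frac1{\beta+\lambda}\Bigr\}\le K(x)\le\min\Bigl\{\frac1\beta,\frac{1+\beta x}{\lambda}\Bigr\},
\qquad 1-\beta K(x)=\frac{q\lambda K(x)}{1+\beta x}.
\end{equation}

\begin{theorem}[Upper Bound]\label{thm:proU}
For all $\beta\in(0,1)$ and $\delta\in(0,1]$, one can compute in polynomial time a number $r\le\pen$ and an $s$--$g$ path such that prohibiting all other edges is motivating for every $R\ge K(T)\,r$. In particular, prohibition has a $K(T)$-approximation.
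\end{theorem}

The algorithm follows a bottleneck path until the agent's best plan becomes cheap enough to be carried out, and then switches to that plan. The next theorem shows that little more is possible.

\begin{theorem}[Lower Bound]\label{thm:proL}
Fix a rational $\delta\in(0,1)$. Suppose we are given a \textsc{Subset Sum} instance with $N\ge1$ items, a rational $\beta\in(0,1)$, and integers $L\ge2N+3$ and $\Delta\geq1$ such that
\[
H\coloneqq(1-2\lambda)\,K(L-3)>1 .
\]
In time polynomial in $L$, $\Delta$ and the bit length of the data, one can construct a task graph with $\Delta+O(L^2)$ vertices, whose $s$--$g$ paths have lengths $L$ and $T=L+\Delta$, with the following properties.
\begin{enumerate}
\item If the instance is solvable, some prohibition is motivating for $R=1$.
\item If some prohibition is motivating for a reward $R<H$, then the instance is solvable and $R<1+\lambda$.
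\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Fix a rational $\delta\in(0,1)$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item For fixed rational $\beta\in(0,1)$, prohibition has a $(1/\beta)$-approximation. For every constant $\rho<1/\beta$, there is a constant slack at which $\rho$-approximation is NP-hard.
\item If $\beta$ is part of the input, prohibition has an $n\delta^{-n}$-approximation, and $\delta^{-(n-n^\varepsilon)}$-approximation is NP-hard.
\item For all parameters allowed in Theorem~\ref{thm:proL}, we have $H\ge\bigl(1-(\Delta+5)\delta^\Delta\bigr)K(T)$.
\end{enumerate}
\end{corollary}

By (c), the two theorems match as $\Delta\to\infty$, uniformly in $\beta$ and $L$.

They also measure how severe the effect in Example~\ref{ex} can be, with no complexity assumption. If reward $1$ admits a motivating prohibition, then so does every reward of at least $K(T)$. On the other hand, a solvable instance in Theorem~\ref{thm:proL} gives a task in which reward $1$ works and every reward in $[1+\lambda,H)$ fails, whatever edges are deleted.

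\section{Penalty Optimization}
A prohibition must keep a tempting plan or destroy it. A penalty can remove the temptation and still preserve a fraction $1-\beta$ of the plan's value. One plan may need many such penalties, so the losses could compound. We show that each loss can be charged to a different expensive edge of the plan, which gives a bound independent of $\delta$ and $\Delta$.

\begin{theorem}[Upper Bound]\label{thm:penU}
For all $\beta\in(0,1)$ and $\delta\in(0,1]$, the penalty problem has a $(2-\beta)$-approximation. Under the returned intervention, the agent never pays a penalty.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:penL}
Fix rationals $\beta,\delta\in(0,1)$ and a constant $\rho<2-\beta$. There is a constant $\Delta$ such that $\rho$-approximation of the penalty problem is NP-hard on task graphs of slack $\Delta$, even if the $s$--$g$ paths have only two different lengths.
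\end{theorem}

The constant arises as follows. Suppose a plan is worth $\varphi$, with all amounts valued at a common date. An edge that costs just over $\beta\varphi$ is one the agent will refuse to take, and putting it in front of the plan leaves $q\varphi$. The penalty that keeps her away from this edge then leaves $q^2\varphi$. By repeating the pattern, one destroys a reward $R$ with edges of total cost
\[
\beta R\,(1+q^2+q^4+\cdots)=\frac{R}{2-\beta}.
\]
Theorem~\ref{thm:penU} shows that no pattern is worse. Theorem~\ref{thm:penL} shows that deciding whether this one can be avoided is NP-hard.

\section{Progress-based Tasks}
In the model of \cite{Delta}, a state $(t,x)$ records time and progress. The agent starts at $(0,0)$, and a move from $(t-1,x)$ to $(t,y)$ with $y\ge x$ costs $(y-x)^\alpha$. She is rewarded if her progress at time $T$ is at least a goal $\theta$.

A \emph{menu task} has the same states and costs, but permits only the moves in a finite list, with rational progress values. It is \emph{paid at the deadline} if $g$ is formed by merging the states $(T,y)$ with $y\ge\theta$. It is \emph{paid on completion} if $g$ is formed by merging all states with $y\ge\theta$. In both cases we discard states that lie on no $s$--$g$ path.

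\begin{theorem}\label{thm:prog}
Fix an integer $\alpha\ge2$, a rational $\delta\in(0,1)$ and $\varepsilon\in(0,1)$.
\begin{enumerate}
\item For menu tasks paid at the deadline, prohibition has a $(1+\sqrt T)$-approximation, with $\beta$ part of the input.
\item For menu tasks paid on completion, with $\beta$ part of the input, $\delta^{-T^{1-\varepsilon}}$-approximation of prohibition is NP-hard.
\item For menu tasks paid on completion and fixed rational $\beta\in(0,1)$, every constant ratio below $1/\beta$ is NP-hard for prohibition, and every constant ratio below $2-\beta$ is NP-hard for penalties.
\end{enumerate}
\end{theorem}

The proof uses $\delta<1$ a second time. Two paths that meet must have made equal progress, which seems to constrain their costs. With $\delta<1$, a difference in progress can be made up after a wait, at negligible discounted cost.

\section{Comparison to Previous Models}
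Table~\ref{tab} compares our bounds with the published ones for the $\beta$--$1$ model.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&\multicolumn{2}{c}{$\delta=1$ \cite{AKsub,AKpen}}&\multicolumn{2}{c}{fixed $\delta<1$ (this paper)}\\
&algorithm&hardness&algorithm&hardness\\
\midrule
Prohibition, $\beta$ in the input&$1+\sqrt n$&$\Omega(\sqrt n)$&$n\delta^{-n}$&$\delta^{-(n-n^\varepsilon)}$\\
Prohibition, fixed $\beta$&$1/\beta$&exact problem&$1/\beta$&$1/\beta-\varepsilon$\\
Penalties&$2$&$1.08192$&$2-\beta$&$2-\beta-\varepsilon$\\
\bottomrule
\end{tabular}
\caption{Approximation ratios and NP-hardness factors. The factor $1.08192$ holds for a suitable $\beta$. The factors $1/\beta-\varepsilon$ and $2-\beta-\varepsilon$ hold for every fixed rational $\beta\in(0,1)$.}
\label{tab}
\end{table}

\paragraph{Prohibition}
The guarantee $1/\beta$ survives the passage to $\delta<1$ and is optimal there. No guarantee polynomial in $n$ survives. The exponential lower bound needs an exponentially small $\beta$, so for moderate present bias the relevant statement is the threshold $1/\beta$. Our reduction is from \textsc{Subset Sum} and uses numbers with polynomially many bits.

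\paragraph{Penalties}
The guarantee $2$ survives and improves to $2-\beta$. The matching lower bound needs $\delta<1$ and positive slack, and we do not claim it for $\delta=1$.

\paragraph{Progress-based Tasks}
The tasks of \cite{Delta} have a fixed payment date. There, $\delta$ acts as a geometric reweighting of effort, as in Proposition~\ref{prop:zero}. Such a reweighting can change behavior substantially, as \cite{Delta} shows, but it preserves every guarantee that holds for all task graphs with $\delta=1$. Theorem~\ref{thm:prog} shows that this protection ends when the payment date depends on the agent's choices.

\section{Conclusion}
For fixed rational $\beta,\delta\in(0,1)$, we have determined the approximability of the least motivating reward on task graphs. Unless $\mathrm P=\mathrm{NP}$, it is $1/\beta$ under prohibition and $2-\beta$ under penalties. When $\beta$ may be small, slack makes prohibition exponentially harder to approximate, while the guarantee for penalties is unaffected. Our lower bounds become exact only as the slack grows, and we have not determined the thresholds at a given finite slack.

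\appendix

\section{Proof of Proposition~\ref{prop:zero}}
Two $s$--$v$ paths of different lengths would extend to two $s$--$g$ paths of different lengths, so $d(v)$ is well defined. Put $V(v)=\delta^{d(v)-L}U(v)$, and let $\tilde c$ and $\tilde p$ be the rescaled costs and penalties. Multiplying \eqref{eq:U} and \eqref{eq:pi} by $\delta^{d(v)-L}$ gives
\begin{equation}\label{eq:PV}
\begin{aligned}
V(v)&=\max_{(v,w)}\{V(w)-\tilde c(v,w)-\tilde p(v,w)\},\\
\delta^{d(v)-L}\pi(v,w)&=\beta V(w)-\tilde c(v,w)-\tilde p(v,w).
\end{aligned}
\end{equation}
Since $V(g)=R$, these are the equations of the $\beta$--$1$ agent. A positive factor common to all edges leaving $v$ does not affect the decision at $v$. \qed

\section{Proof of Theorem~\ref{thm:proU}}\label{app:proU}
We first adapt the bottleneck bound of \cite{AKpen}. Let $U^R$ be the function \eqref{eq:U} for reward $R$ and $p=0$.

\begin{lemma}\label{lem:r}
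One can compute in polynomial time a number $r\in[0,\pen]$ and an $s$--$g$ path $P$ whose edges all satisfy $c(v,w)\le\beta\delta U^r(w)$.
\end{lemma}
\begin{proof}
Let $C_k(w)$ be the minimum of $\sum_{i=1}^k\delta^{i-1}c(e_i)$ over paths $e_1,\dots,e_k$ from $w$ to $g$, or $\infty$ if there is none. Dynamic programming computes these numbers for $0\le k<n$. We have $U^R(w)=\max_k\{\delta^kR-C_k(w)\}$. Hence $c(v,w)\le\beta\delta U^R(w)$ holds exactly when
\[
R\ge r(v,w)\coloneqq\min_k\ \delta^{-k}\Bigl(C_k(w)+\frac{c(v,w)}{\beta\delta}\Bigr).
\]
Let $P$ minimize the largest value of $r(v,w)$ on the path, and let $r$ be this value. Interventions only lower $U$ and $\pi$. So every edge taken under any intervention with reward $R$ has $r(v,w)\le R$. If the agent reaches $g$, it follows that $r\le R$.
\end{proof}

If $r=0$, then $P$ has only free edges, and keeping only $P$ is motivating for every $R\ge0$. Otherwise, scale all costs so that $r=1$, and write $U=U^1$. For $v\ne g$, let $\sigma(v)$ be a successor that attains the maximum in \eqref{eq:U}.

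For a path $e_1,\dots,e_k$ ending at $g$, define the \emph{weight} of $e_i$ as $\omega_i=\delta^{-(k-i+1)}c(e_i)$. Weights do not change when edges are prepended to the path. If only this path remains, the perceived value of $e_i$ is nonnegative exactly when
\begin{equation}\label{eq:need}
R\ \ge\ \frac{\omega_i}{\beta}+\sum_{i'>i}\omega_{i'} .
\end{equation}

Write $P=(v_0,\dots,v_\ell)$ and $K=K(T)$. Suppose the $\sigma$-path from $v_i$ to $g$ has $k_i$ edges and total weight $z_i$. Then $U(v_i)=\delta^{k_i}(1-z_i)$, so
\begin{equation}\label{eq:edge}
c(v_{i-1},v_i)\le\beta\delta^{k_i+1}(1-z_i)\qquad(1\le i\le\ell).
\end{equation}
Let $j$ be the first index with $z_j\le\beta K$. It exists because $z_\ell=0$. The algorithm returns the path $Q$ that follows $P$ to $v_j$ and then follows $\sigma$. We show that the right side of \eqref{eq:need} is at most $K$ for every edge of $Q$.

\paragraph{Edges after $v_j$.} The right side is at most $z_j/\beta\le K$.

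\paragraph{The edge into $v_j$, if $j\ge1$.} By \eqref{eq:edge}, $\omega_j\le\beta(1-z_j)$. So the right side is at most $1\le K$. We also record that
\[
\omega_j+z_j\le\beta+q\beta K=\beta K+\beta(1-\beta K).
\]

\paragraph{The edge into $v_i$, for $1\le i<j$.} Both $i+k_i$ and $j+k_j$ are lengths of $s$--$g$ paths, so they differ by at most $\Delta$. Since $z_i>\beta K$, inequality \eqref{eq:edge} gives
\[
\omega_i\le\beta(1-\beta K)\,\delta^{(i+k_i)-(j+k_j)}\le\frac{\beta(1-\beta K)}{\lambda}.
\]
The right side of \eqref{eq:need} is therefore at most
\[
(1-\beta K)\Bigl(\frac{1+\beta(j-2)}{\lambda}+\beta\Bigr)+\beta K
\le(1-\beta K)\frac{1+\beta T}{\lambda}+\beta K=qK+\beta K=K,
\]
where we used $j\le T$ and \eqref{eq:K}. \qed

\section{Proof of Theorem~\ref{thm:proL}}
\subsection{Blueprints}
Both of our reductions are easier to describe with all amounts valued at date $L$.

A \emph{blueprint} is an acyclic directed graph, possibly with parallel arcs, that has a unique source $s$, exactly two sinks $g^-$ and $g^+$, and arc costs $c\ge0$. The sinks stand for early and late completion. Given $\lambda$, a reward $R$ and an intervention $p$, put
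\begin{gather*}
V(g^-)=R,\qquad V(g^+)=\lambda R,\qquad V(v)=\max_{(v,w)}\{V(w)-c(v,w)-p(v,w)\},\\
\pi(v,w)=\beta V(w)-c(v,w)-p(v,w).
\end{gather*}
A \emph{route} is a path from $s$ to a sink.

To turn a blueprint into a task graph, choose integer dates $d(v)$ that increase strictly along arcs, with $d(s)=0$, $d(g^-)=L$ and $d(g^+)=L+\Delta$. Replace each arc $(v,w)$ by its own path of $d(w)-d(v)$ edges, and merge the sinks into $g$. The \emph{nominal cost} of the first edge of this path is $c(v,w)$, and that of the other edges is $0$. The \emph{present cost} of an edge that starts at date $i$ is $\delta^{i-L}$ times its actual cost.

We call the task graph an \emph{$\eta$-realization} if each present cost is at least the nominal cost and the excesses sum to at most $\eta$. The calculation \eqref{eq:PV} applies to it, with $g$ worth $R$ when entered at date $L$ and $\lambda R$ when entered at date $L+\Delta$. We measure all values in a realization in these units.

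\begin{lemma}\label{lem:real}
Fix a blueprint, an $\eta$-realization of it, and a reward $R$.
\begin{enumerate}
\item Suppose that under some intervention on the blueprint, every arc of some route has $\pi>\eta$, and every other arc leaving a vertex of that route has $\pi\le0$. Then the realization has a motivating intervention of the same kind.
\item Suppose the realization has a motivating prohibition. Then the blueprint has a prohibition and a route such that every arc $e$ of the route satisfies $\pi(e)\ge0$ and $\pi(e)\ge\pi(e')-\eta$ for all arcs $e'$ with the same tail.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), put the penalty of each arc on its first edge, with the same present value. For (b), delete an arc whenever one of its edges is deleted. In both cases the surviving paths between blueprint vertices correspond, and their costs differ only by excesses. So the first edge of an arc $e$ has perceived value between $\pi(e)-\eta$ and $\pi(e)$.

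In (b), take the route that the agent follows. In (a), the first edge of each route arc has positive perceived value and its competitors do not. Every later edge of a route arc $(v,w)$ has no competitor, and its perceived value is at least $\beta V(w)-\eta\ge\pi(v,w)-\eta>0$.
\end{proof}

\subsection{Construction}
An instance of \textsc{Subset Sum} consists of positive integers $a_1,\dots,a_N$ and $B$, and asks whether some subset of the $a_i$ sums to $B$. The problem is NP-complete \cite{Karp}. Let $S=\sum_ia_i$. We may assume $B\le S$, since otherwise the instance can be replaced by the unsolvable instance $a_1=2$, $B=1$.

The condition $H>1$ implies $\lambda<1/2$. Set
\begin{gather*}
m=L-2\ge3,\qquad \xi=\frac{\beta q\lambda^2}{2mS},\qquad \mu=\frac{\beta\lambda\xi}{8},\qquad\eta=\frac\mu2,\\
x=1-\beta H-\xi B,\qquad a=\beta qx-\mu .
\end{gather*}
Since $\beta H\le1-2\lambda$, these numbers satisfy
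\begin{equation}\label{eq:small}
\xi\le\xi S\le\frac{\beta q\lambda}{8},\qquad \frac\mu\beta\le\frac{\xi}{16},\qquad x\ge\frac{3\lambda}2,\qquad a\ge\beta q\lambda>\xi .
\end{equation}
The blueprint has three parts.
\begin{itemize}
\item The \emph{main path} is $s=v_0,v_1,\dots,v_m,g^+$. Its last arc costs $\beta\lambda-\mu$, and its other arcs cost $a$.
\item For $2\le i\le m$, a \emph{side arc} of cost $\beta x$ leads from $v_i$ to a vertex $h$. The arc $(h,g^-)$ costs $\beta H+\xi B$.
\item A side arc of cost $\beta x$ leads from $v_1$ to the start of a \emph{chain} $u_0,\dots,u_N$. Two arcs, of costs $0$ and $\xi a_i$, lead from $u_{i-1}$ to $u_i$. The arc $(u_N,g^-)$ costs $\beta H$.
\end{itemize}
Use the dates $d(v_i)=i$, $d(h)=m+1$ and $d(u_i)=2i+2$. They are valid because $2N+2\le m+1=L-1$. Setting present costs equal to nominal costs gives a task graph of the stated size. We prove (a) and (b) for every $\eta$-realization of this blueprint, with any dates, since Theorem~\ref{thm:prog} needs this.

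Write $R=1+y$. Given a prohibition, call $i\in\{1,\dots,m\}$ \emph{live} if some surviving path from $v_i$ to $g^-$ starts with the side arc at $v_i$. If $1$ is live, let $\xi B'$ be the cost of the cheapest surviving path from $u_0$ to $u_N$. Then $B'$ is a subset sum. Put $y_1=y+\xi(B-B')$, and $y_i=y$ for $i\ge2$. For live $i$, direct substitution shows that
\begin{equation}\label{eq:side}
\text{the side arc at $v_i$ has $\pi=\beta y_i$, and its term in the maximum for $V(v_i)$ is $qx+y_i$.}
\end{equation}

\subsection{Proof of (a)}
Let $R=1$. Keep only one path through the chain, with $B'=B$, and keep all arcs outside the chain. By \eqref{eq:side}, all side arcs have $\pi=0$, and $V(v_i)\ge qx$ for $i\ge1$. So the first $m$ arcs of the main path have $\pi\ge\beta qx-a=\mu$. The last arc has $\pi=\mu$. Lemma~\ref{lem:real}(a) applies.

\subsection{Proof of (b)}
Let $R<H$, and take the prohibition and route given by Lemma~\ref{lem:real}(b). Both arcs into $g^-$ cost at least $\beta H>\beta R$, so the route is the main path.

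\paragraph{Step 1: some index is live.}
Suppose not. Then $V(v_1)=\lambda R-\beta\lambda+\mu-(m-1)a$. Put $M=1+\beta(m-1)$, so that $1\le M\le m$. The condition $\pi(v_0,v_1)\ge0$ gives
\[
\lambda R\ \ge\ \beta\lambda-\mu+\frac{aM}{\beta}\ \ge\ \beta\lambda+qM(1-\beta H)-\Bigl(\mu+M\xi S+\frac{M\mu}\beta\Bigr).
\]
The last bracket is at most $2m\xi S\le\lambda^2$. Let $K_0=K(m-1)$, so that $H=(1-2\lambda)K_0$. By \eqref{eq:K},
\[
qM(1-\beta H)=q^2\lambda K_0+2\beta qM\lambda K_0\ge(1-\beta^2)\lambda K_0\ge\lambda K_0-\beta\lambda .
\]
Hence $R\ge K_0-\lambda>H$, a contradiction.

\paragraph{Step 2: the index $m$ is live.}
Suppose the largest live index is $j<m$. Then $V(v_{j+1})\le V(v_m)=\lambda(q+y)+\mu$. By \eqref{eq:small},
\[
\pi(v_j,v_{j+1})\le\beta\lambda y-\beta q(x-\lambda)+2\mu\le\beta\lambda y-\frac{\beta q\lambda}4 .
\]
The left side is nonnegative, so $y>0$, and therefore $\pi(v_j,v_{j+1})<\beta y-\beta q\lambda/4$. But comparison with the side arc at $v_j$ gives
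\[
\pi(v_j,v_{j+1})\ge\beta y_j-\eta\ge\beta y-\beta\xi S-\eta\ge\beta y-\frac{\beta q\lambda}4,
\]
a contradiction.

\paragraph{Step 3: the reward is close to $1$.}
The arc $(v_m,g^+)$ has $\pi=\beta\lambda y+\mu$. This is at least $0$, and by Step~2 it is at least $\beta y-\eta$. Since $\lambda<1/2$,
\begin{equation}\label{eq:pin}
-\frac\mu\lambda\le\beta y\le3\mu .
\end{equation}
In particular, $R<1+\lambda$. It also follows that
\begin{equation}\label{eq:v2}
V(v_2)\le\max\{qx+y,\ \lambda(q+y)+\mu\}\le qx+\frac{3\mu}\beta .
\end{equation}

\paragraph{Step 4: the chain encodes a solution.}
The condition $\pi(v_0,v_1)\ge0$ says that $V(v_1)\ge qx-\mu/\beta$. By \eqref{eq:v2} and $a>4\mu/\beta$, we have $V(v_2)-a<qx-\mu/\beta$. So the maximum for $V(v_1)$ is attained by the side arc. Thus $1$ is live and $y_1\ge-\mu/\beta$. By \eqref{eq:pin},
\[
\xi(B-B')\ge-\frac{4\mu}\beta>-\xi .
\]
In the other direction, \eqref{eq:v2} gives $\pi(v_1,v_2)\le4\mu$. Comparison with the side arc gives $\beta y_1\le4\mu+\eta$. Using \eqref{eq:pin} again,
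\[
\beta\xi(B-B')\le4\mu+\eta+\frac\mu\lambda=\beta\xi\,\frac{9\lambda+2}{16}<\beta\xi .
\]
Since $B-B'$ is an integer, $B'=B$. \qed

\section{Proof of Corollary~\ref{cor}}
The algorithms follow from Theorem~\ref{thm:proU}, \eqref{eq:K} and $\Delta\le T\le n-1$. For the lower bounds, apply Theorem~\ref{thm:proL} with $L=2N+3$. An approximation with ratio below $H$ returns a reward below $H$ exactly when the instance is solvable. By \eqref{eq:K},
\begin{equation}\label{eq:H}
H\ge\frac{1-2\lambda}{\beta+\lambda}.
\end{equation}

\paragraph{(a)} The right side of \eqref{eq:H} tends to $1/\beta$ as $\Delta\to\infty$. Choose a constant $\Delta$ for which it exceeds $\max\{1,\rho\}$.

\paragraph{(b)} Take $\Delta=L^{\lceil3/\varepsilon\rceil}$ and $\beta=\lambda$. For large $N$, \eqref{eq:H} gives $H\ge\delta^{-\Delta}/4$. Also $n-\Delta=O(L^2)$, while $n^\varepsilon\ge L^3$. So $H>\delta^{-(n-n^\varepsilon)}$ for large $N$. Instances with bounded $N$ can be solved directly.

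\paragraph{(c)} Since $T-(L-3)=\Delta+3$ and $\beta\le1/K(T)$,
\[
\frac1{K(L-3)}-\frac1{K(T)}\le\beta\lambda(\Delta+3)\le\frac{\lambda(\Delta+3)}{K(T)}.
\]
Thus $K(L-3)\ge(1-(\Delta+3)\lambda)K(T)$. Multiplying by $1-2\lambda>0$ proves the claim. \qed

\section{Proof of Theorem~\ref{thm:penU}}
As in Appendix~\ref{app:proU}, we may assume $r=1$, and we use $U=U^1$, $\sigma$ and $P$ from there. Let $\kappa=2-\beta$. Note that $\kappa-q=1$ and $\kappa\beta\le1$. We construct a penalty that is motivating for $R=\kappa$.

\paragraph{Construction.}
Call an edge $(v,w)$ \emph{open} if $c(v,w)\le\kappa\beta\delta U(w)$. Let $A$ be the set of vertices from which $g$ can be reached along open edges, and let $W=\{v:U(v)\ge0\}$. We use three facts.
\begin{itemize}
\item The edges of $P$ are open, so $s\in A$.
\item An open edge $(v,w)$ has $U(w)\ge0$ and $U(v)\ge(1-\kappa\beta)\delta U(w)\ge0$, so $A\subseteq W$.
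\item If $v\in W\setminus\{g\}$, then $\sigma(v)\in W$.
\end{itemize}
For $v\in A\setminus\{g\}$, choose $\nu(v)\in A$ such that $(v,\nu(v))$ is open, and take $\nu(v)=\sigma(v)$ whenever this is possible. Call $v$ a \emph{fork} if $\nu(v)\ne\sigma(v)$.

Keep the edges $(v,\sigma(v))$ for $v\in W\setminus\{g\}$ and $(v,\nu(v))$ for $v\in A\setminus\{g\}$, and prohibit all others. Let $U'$ be the function \eqref{eq:U} under our intervention with $R=\kappa$. The only further penalties are at forks. Process the vertices in reverse topological order, and at a fork $v$ set
\begin{equation}\label{eq:pen}
p(v,\sigma(v))=\delta U'(\sigma(v))-c(v,\sigma(v))-\kappa U(v).
\end{equation}
All of this takes polynomial time.

\paragraph{Invariant.}
We show by reverse induction that the penalties \eqref{eq:pen} are nonnegative and that
\begin{equation}\label{eq:inv}
U'(v)\ge\kappa U(v)\quad(v\in A),\qquad\qquad q\,U'(v)>\kappa U(v)\quad(v\in W\setminus A).
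\end{equation}
The claim holds at $g$. Let $v\in W\setminus\{g\}$, and write $w=\sigma(v)$ and $c=c(v,w)$. Then $U(v)=\delta U(w)-c$. Either part of \eqref{eq:inv} at $w$ implies $U'(w)\ge\kappa U(w)$, because $U(w)\geq0$. Hence
\[
\delta U'(w)-c\ge\kappa\delta U(w)-c\ge\kappa U(v).
\]

If $v\in A$ is not a fork, the left side equals $U'(v)$, as required. If $v$ is a fork, the inequality shows that \eqref{eq:pen} is nonnegative. The penalized edge then contributes exactly $\kappa U(v)$ to the maximum for $U'(v)$.

Now let $v\notin A$, so that $U'(v)=\delta U'(w)-c$. If $w\notin A$, then
\[
qU'(v)>\kappa\delta U(w)-qc\ge\kappa U(v).
\]
If $w\in A$, then $(v,w)$ is not open, and
\[
qU'(v)-\kappa U(v)\ge q\bigl(\kappa\delta U(w)-c\bigr)-\kappa\bigl(\delta U(w)-c\bigr)=c-\kappa\beta\delta U(w)>0 .
\]
This proves \eqref{eq:inv}.

\paragraph{The agent's behavior.}
Let $v\in A\setminus\{g\}$. The edge $(v,\nu(v))$ is open and carries no penalty. By \eqref{eq:inv}, its perceived value is nonnegative. It has a competitor only if $v$ is a fork. In that case, with $w$ and $c$ as above, \eqref{eq:pen} gives
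\[
\pi(v,w)=\kappa U(v)-q\delta U'(w).
\]
If $w\notin A$, this is negative because $q\delta U'(w)>\kappa\delta U(w)\ge\kappa U(v)$. If $w\in A$, then $(v,w)$ is not open, since $v$ is a fork. So $c>\kappa\beta\delta U(w)\ge\beta\delta U(w)$, and
\[
\pi(v,w)\le\kappa\bigl(\beta\delta U(w)-c\bigr)<0.
\]
The agent therefore follows $\nu$ from $s$ to $g$ and pays no penalty. \qed

\section{Proof of Theorem~\ref{thm:penL}}
We reduce from 3-SAT \cite{Karp}.

\subsection{Constants}
We may assume that $\rho\ge1$ is rational. Choose a rational $\rho'$ with $\rho<\rho'<2-\beta$, and let $\gamma=1-\rho'/(2-\beta)\in(0,1)$. Choose positive integers $k$ and then $\Delta$ such that
\[
4q^{2k}\le q\gamma,\qquad 2\lambda<(\rho'-\rho)\,q^{2k}.
\]
In particular, $\lambda<1/2$. Put
\[
c_i=\beta\rho'q^{2(i-1)},\qquad\varphi_i=\rho q^{2i}+2\lambda,\qquad b=\frac{\beta q\gamma}2,\qquad a=\lambda b,\qquad\eta=\frac a2 .
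\]
We have $1-q^2=\beta(2-\beta)\le1$, and $\varphi_i<\rho'q^{2i}$ for $0\le i\le k$. It follows that
\begin{equation}\label{eq:const}
\sum_{i=1}^kc_i<1-\gamma,\qquad \beta\rho<1-\gamma,\qquad\beta\varphi_{i-1}<c_i\quad(1\le i\le k),\qquad\beta\varphi_k<b .
\end{equation}

\subsection{Construction}
The blueprint has a \emph{hub} $h$, whose only outgoing arc leads to $g^+$ and costs $\lambda(1-\gamma)$.

A \emph{wall} from $u$ to $u'$ is a path $u,w_0,\dots,w_J,u'$ through new vertices, where $J=\lceil2/a\rceil$. Its first and last arcs are free, and its other $J$ arcs cost $a$ each. Every $w_j$ also has a free arc to $h$.

Let the formula have $M$ clauses and $N$ variables. Create vertices $y_1,z_1,\dots,y_M,z_M$ and $x_1,\dots,x_N$. Write $s=y_1$, $y_{M+1}=x_1$ and $x_{N+1}=g^+$.
\begin{itemize}
\item \emph{Literals.} Each of the two literals $\ell$ of variable $j$ has a \emph{track} with vertices $\ell_i$ and $\ell_i'$ for $1\le i\le k$. Write $\ell_0=g^-$. Add a free arc $(x_j,\ell_k)$. For each $i$, add a free arc $(\ell_i,\ell_i')$ and an arc $(\ell'_i,\ell_{i-1})$ of cost $c_i$. Add a wall from $\ell_i$ to $\ell_{i-1}$ for $2\le i\le k$, and a wall from $\ell_1$ to $x_{j+1}$.
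\item \emph{Clauses.} For clause $j$, add an arc $(y_j,z_j)$ of cost $b$ and a wall from $z_j$ to $y_{j+1}$. For each literal $\ell$ in the clause, add an arc $(z_j,\ell_k)$ of cost $b$.
\end{itemize}
The blueprint is acyclic and has size $O(M+N)$. Dates taken from a topological order give a $0$-realization of slack $\Delta$ in polynomial time. The next two subsections apply to every $\eta$-realization.

\subsection{A satisfying assignment gives a motivating penalty for $R=1$}
Take the route that passes through all clause vertices and then through the tracks of the false literals, always by the walls. Intervene as follows.
\begin{itemize}
\item Prohibit $(x_j,\ell_k)$ for true $\ell$, and all arcs $(\ell_i,\ell_i')$ for false $\ell$.
\item Put the penalty $\beta\lambda\gamma$ on each arc into $h$.
\item For each clause $j$, choose a true literal $\ell$ in it. By \eqref{eq:const}, $V(\ell_k)>\gamma$. Put the penalty $\beta V(\ell_k)-b>0$ on $(z_j,\ell_k)$, and prohibit the other arcs from $z_j$ to tracks.
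\end{itemize}
Since $V(h)=\lambda\gamma$, every surviving arc that leaves the route has $\pi=0$.

Every vertex $v$ of the route has $V(v)\ge q\lambda\gamma=2a/\beta$. For inner vertices of walls, use the plan through $h$. The vertices $x_j$ and $\ell_i$ reach such a vertex along free route arcs. Finally, $V(z_j)>q\gamma$, $V(y_j)>q\gamma-b\ge q\gamma/2$, and $V(g^+)=\lambda$.

Hence each route arc of cost at most $a$ has $\pi\ge a$. The remaining route arcs $(y_j,z_j)$ have $\pi>\beta q\gamma-b=b\ge a$. Lemma~\ref{lem:real}(a) applies.

\subsection{A motivating penalty for some $R\le\rho$ gives a satisfying assignment}
Penalties may now lie on any edges of the realization. Let $V$ denote the values \eqref{eq:PV} in the penalized realization, and fix a walk of the agent from $s$ to $g$. The following hold for blueprint vertices and the blueprint costs $c$.
\begin{enumerate}[label=(F\arabic*)]
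\item $V(v)\le\max_{(v,w)}\{V(w)-c(v,w)\}$.
\item If the walk uses the arc $(v,w)$, then $c(v,w)\le\beta V(w)$.
\item If $v$ has exactly two outgoing arcs $(v,w)$ and $(v,u)$, and the walk uses $(v,w)$, then $V(v)\le\max\{V(w),\ qV(u)+\beta V(w)\}$.
\end{enumerate}
The first two hold because excesses and penalties are nonnegative. For (F3), let the first edge of $(v,u)$ lead to $u'$ and have total present cost $C$, including its penalty. We may assume that $V(u')-C$ is finite. The agent does not strictly prefer this edge, so $\beta V(u')-C\le\beta V(w)$. Adding $qV(u')\le qV(u)$ gives $V(u')-C\le qV(u)+\beta V(w)$.

By (F2) and \eqref{eq:const}, the walk does not use $(h,g^+)$, so it never visits $h$. Also, the first inner vertex $w_0$ of any wall satisfies
\begin{equation}\label{eq:wall}
V(w_0)\le2\lambda .
\end{equation}
Indeed, a plan from $w_0$ either leaves the wall through $h$ and collects $\lambda R\le2\lambda$, or crosses the wall at a cost of at least $2>R$.

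\begin{lemma}\label{lem:track}
If the walk visits $\ell_i$, where $1\le i\le k$, then it continues into the wall at $\ell_i$, and $V(\ell_i)\le\varphi_i$.
\end{lemma}
\begin{proof}
We use induction on $i$. First, $V(\ell_{i-1})\le\varphi_{i-1}$. For $i=1$ this says $R\le\varphi_0$. For $i\ge2$ the walk avoids $h$, so it visits $\ell_{i-1}$, and the induction hypothesis applies.

By \eqref{eq:const} and (F2), the walk does not use $(\ell'_i,\ell_{i-1})$. This is the only arc out of $\ell_i'$, so the walk enters the wall. By (F1), (F3) and \eqref{eq:wall},
\[
V(\ell_i)\le\max\{2\lambda,\ q(\varphi_{i-1}-c_i)+2\beta\lambda\}\le q\bigl(\rho q^{2i-1}+2\lambda\bigr)+2\beta\lambda=\varphi_i. \qedhere
\]
\end{proof}

If the walk visits $\ell_k$, then $\beta V(\ell_k)\le\beta\varphi_k<b$. By (F2), it therefore uses no arc from a clause vertex to a track. So it uses every arc $(y_j,z_j)$ and then, by Lemma~\ref{lem:track}, visits exactly one track of each variable. Declare the visited literals false.

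Suppose all literals of clause $j$ are false. Then (F1), \eqref{eq:wall} and Lemma~\ref{lem:track} give $V(z_j)\le\varphi_k<b/\beta$. This contradicts (F2) for $(y_j,z_j)$. So the assignment satisfies the formula.

A $\rho$-approximation thus returns a reward of at most $\rho$ exactly when the formula is satisfiable. \qed

\section{Proof of Theorem~\ref{thm:prog}}
A task paid at the deadline has $\Delta=0$. Theorem~\ref{thm:proU} and \eqref{eq:K} then give the ratio $\min\{1/\beta,1+\beta T\}\le1+\sqrt T$, which proves (a). The other parts rest on an embedding.

\begin{lemma}\label{lem:embed}
Fix an integer $\alpha\ge2$ and a rational $\delta\in(0,1)$. Suppose a blueprint has $D$ vertices other than its sinks, and $E$ arcs with rational costs at most $1$. Given $\Delta\ge1$ and a rational $\eta\in(0,1)$, one can construct an $\eta$-realization that is a menu task paid on completion, with horizon $\Delta+O(D\log(2E/\eta))$. The running time is polynomial in $\Delta$ and the bit length of the data.
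\end{lemma}
\begin{proof}
Let $\eta'=\eta/(2E)$. By binary search, choose distinct rationals $z_e\in(0,2)$, one for each arc, such that $c(e)\le z_e^\alpha\le c(e)+\eta'$. Choose a positive integer $k=O(\log(1/\eta'))$ such that $\omega=\delta^k$ satisfies $\omega\le1/2$ and $(4\omega)^\alpha\le\delta\eta'$.

Number the non-sink vertices $0,\dots,D-1$ in topological order, and give both sinks the number $D$. Vertex $j$ receives the date $\alpha kj$ and the progress
\[
X_j=2\sum_{i=0}^{j-1}\omega^{D-i}\le4\omega^{D-j+1}.
\]
The one exception is $g^+$, whose date is $L+\Delta$, where $L=\alpha kD$. The goal is $\theta=X_D$.

An arc $e$ from $i$ to $j$ lasts at least $\alpha k\ge2$ steps. Its first move adds progress $z_e\omega^{D-i}$, its intermediate moves add nothing, and its last move raises the progress to $X_j$. The inner states of $e$ have progress strictly between $X_i$ and $X_{i+1}$, and the $z_e$ are distinct. So all states are distinct, and only the sinks reach $\theta$.

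The first move of $e$ has present cost $z_e^\alpha\,\omega^{\alpha(D-i)}\delta^{\alpha ki-L}=z_e^\alpha$. The last move starts no earlier than date $\alpha kj-1$, so its present cost is at most
\[
\bigl(4\omega^{D-j+1}\bigr)^\alpha\delta^{\alpha kj-1-L}=\frac{(4\omega)^\alpha}{\delta}\le\eta'.
\]
The total excess is at most $2E\eta'=\eta$.
\end{proof}

All arcs in our two blueprints cost at most $1$, and both reductions were proved for every $\eta$-realization. Applying Lemma~\ref{lem:embed} to the blueprints used for Corollary~\ref{cor}(a) and Theorem~\ref{thm:penL} proves (c).

For (b), let $I$ be the bit length of a \textsc{Subset Sum} instance, and let $\zeta=\lceil1/\varepsilon\rceil$. Take the blueprint of Theorem~\ref{thm:proL} with $m=2N+1$, $\Delta=I^\zeta$ and $\beta=\lambda$. It has $O(I)$ vertices and arcs, and $\log(1/\eta)=O(\Delta)$. Lemma~\ref{lem:embed} gives a menu task with horizon $T=O(I^{\zeta+1})$. Since $(\zeta+1)(1-\varepsilon)<\zeta$, we have $T^{1-\varepsilon}=o(\Delta)$. By \eqref{eq:H}, the gap is at least $\delta^{-\Delta}/4$, which exceeds $\delta^{-T^{1-\varepsilon}}$ for all large $I$. \qed

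\end{document}
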